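# Approximation of planar steady Navier-Stokes flows by normal boundary controls with arbitrarily limited suction on a flat wall

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stationary Navier-Stokes equations in a bounded planar Lipschitz domain, at any viscosity, with a Dirichlet control on a straight piece of a wall at rest. We prove that every flow produced by a smooth, unconstrained control with two components can be approximated, in $\mathbf H^1$ away from the control segment, by flows produced by purely normal controls. These controls obey any prescribed positive bound on suction and have arbitrarily small $L^1$ norm. Their injection velocity is not bounded. Unconstrained tangential controls give the same approximation. Consequently, for tracking away from the control segment, the suction bound has no effect on the optimal value in the limit of vanishing control cost, and an $L^1$ control cost has no effect on the infimum.

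*Key words:* Boundary control with control constraints, Navier-Stokes equations, approximate controllability, wall layers

## 1 Introduction

Blowing and suction through a wall are among the oldest means of influencing a viscous flow. In the stationary Navier-Stokes equations they are modelled by a Dirichlet control. The resulting optimal control problems were analyzed in [15]. For the Stokes system, controls in the energy space and tangential controls are treated in [13] and [12].

De los Reyes and Kunisch [7] added a one-sided pointwise constraint, derived optimality conditions and solved the problem by a semi-smooth Newton method. Their theory allows both velocity components to be controlled. In their computations the control acts on a straight piece of wall and has one component only. It is tangential in the first example, and normal with a bound on suction in the second. This raises a basic question. Which flows are lost when one component is given up and the other is bounded on one side?

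Approximation theorems of Runge type are known for the linear Stokes system [11,16]. For the time-dependent Navier-Stokes equations with no-slip walls, global controllability is the subject of the recent preprints [19,20], and [21] uses a single scalar boundary control. Those constructions rely on the time variable. We know of no answer to the question above for steady flows.

We show that, up to closure away from the control segment, nothing is lost. Normal controls with arbitrarily weak suction, which move an arbitrarily small amount of fluid through the wall, reproduce the effect of any smooth control with two components. No smallness of the data or of the Reynolds number is assumed. In Stokes flow over a flat wall, the velocity at a fixed distance is bounded by the $L^1$ norm of the boundary data, so the effect is due to convection. It occurs even where the state is unique. Thus continuous dependence on the boundary data fails in $L^1$; for the theory with data in $L^2$ see [17].

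The proof has two parts. First, rapidly oscillating tangential data create a thin current along the wall, which the outer flow sees as a normal velocity. Nested layers of this kind produce any normal velocity. Second, tangential data are replaced by a row of very narrow blowing slots. A slot of small flux $\Phi$ with an asymmetric profile generates a tangential moment of order $\Phi^3$. This moment is amplified with the distance $r$ approximately like $r^{\Phi/2\pi\nu}$, and we follow it until it is much larger than $\Phi$.

Several ingredients have a history. The loss of symmetry of diverging Jeffery-Hamel flows is described in [9,2]. The tangential moment is the "asymmetry" which Guillod and Wittwer [14] identified as a non-conserved quantity in the half-plane. Mean flows driven by Reynolds stresses are familiar from steady streaming [18], and we use two-scale expansions as in [3]. Generating missing control directions through the nonlinearity is a well-known principle for evolution equations [1,6].

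Section 2 contains a lemma which turns approximate wall layers into exact solutions. The main result and its consequences are stated in Section 3. Tangential controls are treated in Section 4 and normal controls in Section 5.

## 2 State equations

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\Gamma_1\subset\Gamma$ be an open straight segment. We choose coordinates such that $\Gamma_1\subset\{x_2=0\}$ and the outer normal there is $\vec n=-e_2$. We fix $\nu>0$, $f\in\mathbf L^2(\Omega)$ and $g\in\mathbf H^{1/2}(\Gamma)$ with zero total flux and $g=0$ on $\Gamma_1$.

As in [7], $\mathbf H$ and $\mathbf V$ are the solenoidal subspaces of $\mathbf H^1(\Omega)$ and $\mathbf H^1_0(\Omega)$, with $\|v\|_{\mathbf V}=\|\nabla v\|$. The space $\mathcal V$ of solenoidal test fields is dense in $\mathbf V$. Norms and inner products without index are those of $L^2$. The control spaces are
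$$
\mathcal U=\Big\{u\in\mathbf H^{1/2}_{00}(\Gamma_1):\int_{\Gamma_1}u\cdot\vec n=0\Big\},\qquad \mathcal U_c=\mathcal U\cap \mathbf C_c^\infty(\Gamma_1).
$$
Controls are extended by zero. The space $\mathcal U_c$ is dense in $\mathcal U$, and there is a bounded linear extension operator $E:\mathcal U\to\mathbf H$.

Define $R:\mathbf H\to\mathbf V'$ by
$$
\langle R(y),v\rangle=\nu(\nabla y,\nabla v)-(y\otimes y,\nabla v)-(f,v).
$$
A *state with control* $u\in\mathcal U$ is a field $y\in\mathbf H$ with
$$
R(y)=0,\qquad y|_\Gamma=g+u. \tag{1}
$$
Let $\mathcal M(y)=\sup\{|((v\cdot\nabla)v,y)|:\|v\|_{\mathbf V}=1\}$. If $\nu>\mathcal M(y)$, which is the hypothesis used in [7], the energy identity shows that $y$ is the only state with its control.

We call a state *tame* if it is bounded near at least one point of $\Gamma_1$. By local regularity for the Stokes system [10], all states are locally bounded in $\Omega$. For the same reason a state is tame if its control is smooth on some subinterval.

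Let $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma_1)>\delta\}$. *Convergence away from $\Gamma_1$* means convergence in $\mathbf H^1(\Omega_\delta)$ for every $\delta>0$. We write
$$
\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi),\qquad a\odot w=\tfrac12(a\otimes w+w\otimes a),\qquad [a]=\sup_{\|v\|_{\mathbf V}=1}\big\||a|\,|v|\big\|.
$$
A *wall rectangle* is a set $Q=I\times(0,r]\subset\Omega$, where $I\subset\Gamma_1$ is a compact interval. In $Q$ each $v\in\mathbf V$ equals $\operatorname{curl}\xi$ with $\xi=|\nabla\xi|=0$ on $I$, and Hardy's inequalities give
$$
\|v/x_2\|_{L^2(Q)}\le2\|v\|_{\mathbf V},\qquad \|\xi/x_2^2\|_{L^2(Q)}\le C\|v\|_{\mathbf V}. \tag{2}
$$
After dividing velocities by $\nu$ and $f$ by $\nu^2$, **we take $\nu=1$ in all lemmas, propositions and proofs.**

The first lemma is a unique continuation result of the type proved by Fabre and Lebeau [8]. We include a short proof for the plane.

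**Lemma 1** *Let $O\subset\mathbb R^2$ be open and connected. Let $(\lambda,\pi)\in\mathbf H^1_{loc}\times L^2_{loc}$ satisfy $\operatorname{div}\lambda=0$ and $|\Delta\lambda-\nabla\pi|\le m|\nabla\lambda|$, with $m\in L^\infty_{loc}(O)$. If $\lambda$ vanishes on a nonempty open set, then $\lambda=0$.*

**Proof.** By interior regularity $(\lambda,\pi)\in\mathbf H^2_{loc}\times H^1_{loc}$. The functions $l=\lambda_1-i\lambda_2$ and $W=\pi-i(\partial_1\lambda_2-\partial_2\lambda_1)$ satisfy
$$
|\bar\partial l|\le|W|,\qquad |\bar\partial W|\le m|\nabla l|.
$$
If $\lambda\ne0$, some disc on which $\lambda$ vanishes has a boundary point in $O\cap\operatorname{supp}\lambda$. Take this point as the origin, rotate, and normalize $\pi$. Then, for some $\kappa>0$, both $l$ and $W$ vanish near the origin in $\{x_2<-\kappa x_1^2\}$. Let $m_0$ bound $m$ near the origin.

For $A>0$ put $\phi=-x_2-2\kappa x_1^2+(2\kappa+A/2)x_2^2$, so that $\Delta\phi=A$. On a small disc around $0$ we have $|\nabla\phi|\le2$, and $\phi<0$ at the points $x\neq0$ with $x_2\ge-\kappa x_1^2$. Write $\|w\|_\tau=\|e^{\tau\phi}w\|$. The operator $T=\bar\partial-\tau\bar\partial\phi$ satisfies $[T^*,T]=\tau A/2$, and $\partial-\tau\partial\phi=-T^*-2\tau\partial\phi$. Hence, for $w\in H^1$ supported in the small disc and $\tau\ge A$,
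$$
\tau A\|w\|_\tau^2\le2\|\bar\partial w\|_\tau^2,\qquad \|\nabla w\|_\tau^2\le C\frac{\tau}{A}\|\bar\partial w\|_\tau^2,
$$
with an absolute constant $C$. Let $\zeta$ be a cutoff function in that disc, equal to one near $0$. For some $c>0$ we obtain
$$
\|\nabla(\zeta l)\|_\tau^2\le C\frac\tau A\|\zeta W\|_\tau^2+O(e^{-c\tau})\le \frac{Cm_0^2}{A^2}\|\nabla(\zeta l)\|_\tau^2+O(e^{-c\tau}).
$$
Choose $A^2>2Cm_0^2$ and let $\tau\to\infty$. Then $l$ is constant, hence zero, near the origin. This is a contradiction. □

The linearized equations need not be invertible. We compensate for this with finitely many additional controls.

**Lemma 2** *Let $\bar y$ be a tame state. There is a finite dimensional space $\mathcal W\subset\mathcal U_c$ with the following property. Let $K$ be a closed ball around $0$ in $\mathcal W$, and put $z(d)=\bar y+Ed$. Let $a_n:K\to\mathbf H$ be continuous maps whose values have traces in $\mathcal U$. Assume that, uniformly in $d\in K$,*

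*(L1) $[a_n(d)]\le1/4$ for large $n$,*

*(L2) $a_n(d)\to0$ away from $\Gamma_1$,*

*(L3) $r_n(d):=R(z(d)+a_n(d))-R(z(d))\to0$ in $\mathbf V'$.*

*Then there are $d_n\to0$ in $K$ and $v_n\to0$ in $\mathbf V$ such that $y_n=z(d_n)+a_n(d_n)+v_n$ is a state for large $n$. Moreover $y_n\to\bar y$ away from $\Gamma_1$, and*
$$
\limsup_{n\to\infty}\mathcal M(y_n)\le\max\{\mathcal M(\bar y),1/4\}. \tag{3}
$$

**Proof.** Put $\langle B(a,w),v\rangle=-2(a\odot w,\nabla v)$ and $L=-\Delta+B(\bar y,\cdot):\mathbf H\to\mathbf V'$. The restriction of $L$ to $\mathbf V$ is Fredholm of index zero.

Suppose that $\lambda\in\mathbf V$ annihilates $L(\mathbf V+E\,\mathcal U_c)$. Let $O$ be the union of $\Omega$ and a small disc centered at a point of $\Gamma_1$ near which $\bar y$ is bounded. Extend $\lambda$ and $\bar y$ by zero. Solenoidal test fields on $O$ restrict to elements of $\mathbf V+E\,\mathcal U_c$. Therefore $-\Delta\lambda+\nabla\pi=(\nabla\lambda+\nabla\lambda^T)\bar y$ in $O$ for some $\pi\in L^2_{loc}$, and $\lambda=0$ by Lemma 1.

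Let $\mathbf V_0$ be the orthogonal complement of $\ker L|_{\mathbf V}$. By the above we can choose $\mathcal W$ such that $(v,d)\mapsto L(v+Ed)$ is an isomorphism from $\mathbf V_0\times\mathcal W$ onto $\mathbf V'$. For $\hat d\in K$ set
$$
\mathcal A_{n,\hat d}(v,d)=L(v+Ed)+B(a_n(\hat d),v).
$$
By (L1) the last term has norm at most $\frac12\|v\|_{\mathbf V}$, so this operator is Fredholm of index zero.

We claim that it is bounded below, uniformly in $\hat d$ and large $n$. Otherwise there are unit vectors $(v_n,d_n)$ whose images tend to zero along a subsequence. Testing with $\mathcal V$ and using (L2), we see that their weak limit is zero. Thus $d_n\to0$ and $B(\bar y,v_n)\to0$. It follows that $\frac12\|v_n\|_{\mathbf V}\le\|-\Delta v_n+B(a_n,v_n)\|_{\mathbf V'}\to0$, a contradiction.

The inverses are therefore uniformly bounded. By (L3) and the contraction principle, the equation
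$$
\mathcal A_{n,\hat d}(v,d)+\tfrac12B(v+Ed,v+Ed)+r_n(\hat d)=0
$$
has a solution which is continuous in $\hat d$ and tends to zero uniformly. Brouwer's theorem gives a point with $d=\hat d$. At this point the equation reads $R(z(d)+a_n(d)+v)=0$.

To prove (3), take unit vectors $w_n\rightharpoonup w$ in $\mathbf V$. Then $((w_n\cdot\nabla)w_n,\bar y)\to((w\cdot\nabla)w,\bar y)$. Approximating $w$ by elements of $\mathcal V$ and using (L1) and (L2), we find
$$
|((w_n\cdot\nabla)w_n,a_n)|\le\tfrac14\|w_n-w\|_{\mathbf V}^2+o(1).
$$
Since $\|w\|_{\mathbf V}^2+\|w_n-w\|_{\mathbf V}^2\to1$, (3) follows. □

## 3 Control problem

### 3.1 Main result

Let $b:\Gamma_1\to(0,\infty)$ be continuous. The normal controls with suction limited by $b$ form the set
$$
\mathcal U_b=\{u\in\mathcal U_c:\ u_1=0,\ u\cdot\vec n\le b\}.
$$
The proof of the next theorem is completed at the end of Section 5.

**Theorem 3** *Let $\Omega,\Gamma_1,\nu,f,g$ be as in Section 2. Let $\bar y$ be a tame state, for instance any state with control in $\mathcal U_c$, and let $\delta,\varepsilon>0$.*

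*(a) There is a state $y$ with control $u\in\mathcal U_c$ such that $u\cdot\vec n=0$ and $\|y-\bar y\|_{\mathbf H^1(\Omega_\delta)}<\varepsilon$.*

*(b) For every $b$ as above there is a state $y$ with control $u\in\mathcal U_b$ such that*
$$
\|y-\bar y\|_{\mathbf H^1(\Omega_\delta)}<\varepsilon,\qquad\|u\|_{\mathbf L^1(\Gamma_1)}<\varepsilon.
$$

*If $\nu>\mathcal M(\bar y)$, then in both cases $y$ can be chosen with $\nu>\mathcal M(y)$, so that it is the only state with control $u$.*

For example, let $f=g=0$ and let $\bar y\ne0$ be a small state with smooth control. Then (b) gives smooth controls that tend to zero in $\mathbf L^1$, each with exactly one state. These states converge away from $\Gamma_1$ to $\bar y$, and not to zero.

### 3.2 Consequences for optimal control

Let $\Omega_0\subset\Omega$ be open with positive distance from $\Gamma_1$. For $z_d\in\mathbf H^1(\Omega_0)$ put $J(y)=\frac12\|y-z_d\|^2_{\mathbf H^1(\Omega_0)}$. Assume that a tame state exists. Let $j_*$ be the infimum of $J$ over all tame states, with both control components free.

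**Corollary 4** *For every $b$ as above and every $\alpha_1>0$,*
$$
\lim_{\alpha\downarrow0}\ \inf\Big(J(y)+\frac\alpha2\|u\|^2_{\mathbf L^2(\Gamma_1)}\Big)=j_*=\inf\Big(J(y)+\alpha_1\|u\|_{\mathbf L^1(\Gamma_1)}\Big),
$$
*where the infima are taken over the solutions of (1) with $u\in\mathcal U_b$. No tame state with nonzero control minimizes $J(y)+\alpha_1\|u\|_{\mathbf L^1}$ over a class of controls containing $\mathcal U_b$.*

**Proof.** States with controls in $\mathcal U_b$ are tame, so both infima are at least $j_*$. By Theorem 3(b) there are admissible pairs with $J(y)+\alpha_1\|u\|_{\mathbf L^1}$ arbitrarily close to $j_*$. For each such pair the $\mathbf L^2$ term vanishes as $\alpha\downarrow0$. Finally, a tame state with $u\neq0$ has cost greater than $j_*$. □

This contrasts with distributed control, where a cost in the total variation norm leads to optimal measure valued controls [5].

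**Remark 5** The constraint in the theory of [7] is componentwise, $u\le(b_1,b_2)$. Suppose that $b_1,b_2$ are positive and continuous, and that $\vec n$ has nonnegative components in the coordinates used for this constraint. Then $\mathcal U_b$ with $b=\min(b_1,b_2)$ is admissible, so Theorem 3(b) applies. There is no conflict with the existence theorem of [7], whose cost controls the $\mathbf H^1$ norm up to $\Gamma_1$.

Our controls use extremely narrow and fast jets. We make no claim about a bound on injection, a bound on tangential controls, or a curved $\Gamma_1$.

## 4 Tangential controls

### 4.1 Periodic wall layers

Let $\Pi=(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$, with variables $(s,t)$, and let $\langle\cdot\rangle$ denote the mean in $s$. Put
$$
\mathcal X^m=\{\varphi:e^{t/2}\varphi\in H^m(\Pi)\},\qquad N(\varphi,\psi)=\operatorname{curl}\varphi\cdot\nabla\Delta\psi.
$$
In terms of the stream function the Navier-Stokes equations read $\Delta^2\varphi=N(\varphi,\varphi)$.

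For $G\in\mathcal X^m$ there is exactly one $\varphi=\Delta^{-2}G\in\mathcal X^{m+4}$ with $\Delta^2\varphi=G$ such that $\varphi$ and $\partial_t\varphi$ are independent of $s$ at $t=0$. The operator $\Delta^{-2}$ is bounded. Indeed, the mean of $\varphi$ is found by four integrations from $t=\infty$. For a Fourier mode $k\ne0$ one extends the right hand side to $t\in\mathbb R$ and uses $|(i\omega-\frac12)^2-k^2|\ge\frac34(\omega^2+k^2)$. The two traces are then removed with $e^{-|k|t}$ and $te^{-|k|t}$. It follows that
$$
\Delta^{-2}N:\mathcal X^m\times\mathcal X^m\to\mathcal X^{m+1}\quad\text{is bounded for } m\ge4. \tag{4}
$$

Purely tangential or purely normal data produce no mean flow at second order. We need the third order.

**Lemma 6** *Let $\psi_1=A_1(t)\cos s+A_2(t)\cos2s$, $\psi_2=\Delta^{-2}N(\psi_1,\psi_1)$, $W_i=\operatorname{curl}\psi_i$ and $\tau(t)=2\langle(W_1\odot W_2)_{12}\rangle$.*

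*(i) If $A_k=te^{-kt}$, then $\int_0^\infty t\,\tau\,dt=-3/4096$.*

*(ii) If $A_k=(1+kt)e^{-kt}$, then $\int_0^\infty\tau\,dt=-7/128$.*

**Proof.** Put $\alpha_k=A_k''-k^2A_k$. Then $N(\psi_1,\psi_1)=\sum_{k=1}^4N_k(t)\sin ks$, where
$$
N_1=A_2\alpha_1'+\tfrac12A_2'\alpha_1-A_1'\alpha_2-\tfrac12A_1\alpha_2',\qquad N_2=\tfrac12(A_1\alpha_1'-A_1'\alpha_1).
$$
Hence $\psi_2=\sum g_k(t)\sin ks$, with $(\partial_t^2-k^2)^2g_k=N_k$ and $g_k(0)=g_k'(0)=0$. Moreover
$$
\tau=\tfrac12(A_1g_1'-A_1'g_1)+A_2g_2'-A_2'g_2.
$$
In both cases $N_2=e^{-2t}$ and $g_2=t^2e^{-2t}/32$.

In case (i), $N_1=(3-4t)e^{-3t}$ and $64g_1=(3-2t)e^{-t}-(3+4t)e^{-3t}$. Thus
$$
\int t\tau=-\int(\tfrac12A_1+tA_1')g_1-\int(A_2+2tA_2')g_2=-\frac3{2048}+\frac3{4096}.
$$
In case (ii), $N_1=-(6+8t)e^{-3t}$ and $32g_1=(9-14t)e^{-t}-(9+4t)e^{-3t}$. Thus
$$
\int\tau=-\int A_1'g_1-2\int A_2'g_2=-\frac{31}{512}+\frac3{512}.\qquad\square
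$$

For $\kappa$ in a small disc around $0\in\mathbb R^2$, the implicit function theorem gives a unique small solution $\varphi(\kappa)\in\mathcal X^4$, analytic in $\kappa$, of
$$
\varphi=\kappa_1te^{-t}\cos s+\kappa_2te^{-2t}\cos2s+\Delta^{-2}N(\varphi,\varphi). \tag{5}
$$
It satisfies $\Delta^2\varphi=N(\varphi,\varphi)$. By (4) it depends smoothly on $\kappa$ in every $\mathcal X^m$. We shrink the disc so that $t|\nabla\varphi|\le1/10$ and the linearization of (5) is invertible on $\mathcal X^4$.

The wall value $\Lambda(\kappa)=\varphi(\kappa)|_{t=0}$ does not depend on $s$. Averaging the equation and integrating twice gives $\langle\varphi\rangle''=-\langle\partial_s\varphi\,\partial_t\varphi\rangle$. With the amplitudes in (5), the functions $g_1,g_2$ of Lemma 6(i) are multiplied by $\kappa_1\kappa_2$ and $\kappa_1^2$. Therefore
$$
\Lambda(\kappa)=-\int_0^\infty t\langle\partial_s\varphi\,\partial_t\varphi\rangle\,dt=-\frac3{4096}\kappa_1^2\kappa_2+O(|\kappa|^4).
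$$
For $\kappa_2=0$, equation (5) is invariant under $\varphi\mapsto-\varphi(\pi-s,t)$, so $\Lambda(\kappa_1,0)=0$. Fix a small $\kappa_*>0$ with $\partial_{\kappa_2}\Lambda(\kappa_*,0)\ne0$. We obtain an absolute constant $\delta_0>0$ and a smooth function $\hat\kappa$ such that
$$
\hat\kappa(0)=0,\qquad\Lambda(\kappa_*,\hat\kappa(h))=h\quad\text{for }|h|\le\delta_0. \tag{6}
$$

### 4.2 Reduction of the normal component

For $u\in\mathcal U_c$ let $h_u(x_1)=\int_{-\infty}^{x_1}u_2$. Since the flux vanishes, $h_u\in C_c^\infty(\Gamma_1)$.

**Proposition 7** *Let $\bar y$ be a state with control $\bar u\in\mathcal U_c$. Let $0\le\theta<1$ satisfy $(1-\theta)\|h_{\bar u}\|_\infty<\delta_0$. Then $K$ and $a_n$ can be chosen in Lemma 2 so that the control of $y_n$ lies in $\mathcal U_c$ and has second component $\theta(\bar u+d_n)_2$.*

**Proof.** Write $z=z(d)$, $z_0=\bar u+d$ and $h=(1-\theta)h_{z_0}$. Take $K$ so small that $|h|\le\delta_0$. Choose $\zeta\in C_c^\infty(\Gamma_1;[0,1])$ equal to one on the supports of all these functions $h$. Put
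$$
\varphi_0(x_1,\cdot)=\varphi\big(\kappa_*\zeta(x_1),\hat\kappa(h(x_1))\big).
$$
By (6) and $\Lambda(\kappa_1,0)=0$ we have $\varphi_0|_{t=0}=h$.

Let $Q=I\times(0,r]$ be a wall rectangle with $\operatorname{supp}\zeta$ in the interior of $I$. Let $\chi(x_2)$ be a cutoff function equal to one near $0$ and to zero for $x_2\ge r/2$. We set $a_n=\operatorname{curl}\Theta_n$ in $Q$ and $a_n=0$ elsewhere, with
$$
\Theta_n=\chi(x_2)\Big(\varphi_0+\frac1n\big(\varphi_1-\varphi_1|_{t=0}\big)\Big)(x_1,nx_1,nx_2).
$$
The corrector $\varphi_1$ is chosen below. It will be smooth in $(x_1,d)$ with values in every $\mathcal X^m$, vanish for $x_1\notin\operatorname{supp}\zeta$, and be independent of $s$ at $t=0$.

Then $\Theta_n=h$ on the wall, so the second component of $z+a_n$ there is $z_{0,2}-h'=\theta z_{0,2}$. Continuity in $d$ and (L2) are clear. Since $x_2|a_n|\le\frac1{10}+O(1/n)$, (L1) follows from (2).

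For (L3), regard $z_0$ as a function on $Q$ independent of $x_2$. By Hardy's inequality $(z-z_0)/x_2\in L^2(Q)$. Also $x_2a_n$ is bounded and tends to zero pointwise. Thus $a_n\odot(z-z_0)\to0$ in $L^2$, and it remains to estimate $(T_n,\nabla v)$ for
$$
T_n=\nabla a_n-a_n\otimes a_n-2a_n\odot z_0=\chi\,(n^2T^0+nT^1)+O(e^{-nx_2/2}+1/n).
$$
Here $T^0,T^1$ are functions of $(x_1,s,t)$, evaluated at $(x_1,nx_1,nx_2)$. With derivatives taken in $(s,t)$, they are
$$
\begin{aligned}
T^0&=\nabla\operatorname{curl}\varphi_0-\operatorname{curl}\varphi_0\otimes\operatorname{curl}\varphi_0,\\
T^1&=\nabla\operatorname{curl}\varphi_1-2\operatorname{curl}\varphi_0\odot\operatorname{curl}\varphi_1+T'.
\end{aligned}
$$
The tensor $T'$ depends only on $\varphi_0$ and $z_0$, and each of its terms contains a derivative of $\varphi_0$. The remainder in $T_n$ tends to zero in $L^2$.

Let $\mathcal D$ be the formal adjoint of $\nabla\operatorname{curl}$. On functions of $(x_1,nx_1,nx_2)$ it acts as $n^2\mathcal D_0+n\mathcal D_1+\mathcal D_2$. We have $\mathcal D_0T^0=\Delta^2\varphi_0-N(\varphi_0,\varphi_0)=0$. The condition $\mathcal D_0T^1+\mathcal D_1T^0=0$ has the form
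$$
\Delta^2\varphi_1=N(\varphi_0,\varphi_1)+N(\varphi_1,\varphi_0)+G,
$$
where $G$ is smooth in $(x_1,d)$ with values in every $\mathcal X^m$ and vanishes off $\operatorname{supp}\zeta$. We solve it by applying $\Delta^{-2}$ and inverting the linearization of (5). By (4), $\varphi_1$ has the stated properties.

Now $|\mathcal D(\chi(n^2T^0+nT^1))|\le Cn^2e^{-nx_2/2}$. Writing $v=\operatorname{curl}\xi$, integrating by parts and using (2), we get
$$
|(\chi(n^2T^0+nT^1),\nabla v)|\le C\|n^2x_2^2e^{-nx_2/2}\|_{L^2(Q)}\|v\|_{\mathbf V}\le Cn^{-1/2}\|v\|_{\mathbf V}.
$$
All estimates are uniform on the finite dimensional ball $K$. □

## 5 Normal controls with limited suction

### 5.1 The Stokes system in a half-plane

Let $P=\{x_2>0\}$ and $D(r)=P\cap\{|x|<r\}$. The Poisson kernels of the Stokes system are (cf. [10])
$$
S_i(x)=\frac2\pi\frac{x_ix_2}{|x|^4}\,x,\qquad i=1,2.
$$
The Stokes flow with a compactly supported vector measure $\omega$ as boundary value is $S[\omega]=S_1*\omega_1+S_2*\omega_2$, with convolution in $x_1$. Note that $S_1=\operatorname{curl}(x_2^2/\pi|x|^2)$. The Fourier transform of $S_2$ in $x_1$ is
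$$
\hat S_2(k,x_2)=e^{-|k|x_2}\big(-ikx_2,\ 1+|k|x_2\big). \tag{7}
$$

Let $P_0=D(1)$ and $P_j=D(e^j)\setminus D(e^{j-1})$ for $j\ge1$. For fields $w$ and symmetric tensors $F$ define
$$
|w|_j=e^j\|\nabla w\|_{L^2(P_j)}+\|w\|_{L^2(P_j)},\qquad\|F\|_j=e^j\|F\|_{L^2(P_j)},
$$
$$
\mu_j(F)=\int_{P_j}F_{12},\qquad q_j(F)=\sum_{i<j}\mu_i(F).
$$
In particular $q_0=0$. Scaling gives
$$
e^{j/2}\|w\|_{L^4(P_j)}\le C|w|_j,\qquad\|w\odot w'\|_j\le C|w|_j|w'|_j,\qquad\|F\|_{L^1(P_j)}\le C\|F\|_j. \tag{8}
$$
We write $w=O(c_j)$ if $|w|_j\le Cc_j$, and similarly for tensors. In polar coordinates, using $\int_0^\pi\sin^4\cos^2=\pi/16$, we find for $j\ge1$
$$
\mu_j(S_1\otimes S_1)=0,\qquad\mu_j(2S_1\odot S_2)=\frac1{2\pi}. \tag{9}
$$

For $F\in L^2(P)$ let $\mathcal GF$ be the solution with finite Dirichlet integral and zero trace of $-\Delta w+\nabla p=-\operatorname{div}F$, $\operatorname{div}w=0$. If only $F=O(1)$, put $\mathcal GF=\sum_i\mathcal G(1_{P_i}F)$.

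**Lemma 8** *If $F=O(1)$, this series converges in $\mathbf H^1$ on bounded sets, and*
$$
|\mathcal GF-q_j(F)S_1|_j\le C\sum_ie^{-|i-j|}\|F\|_i,\qquad j\ge0.
$$

**Proof.** It suffices to treat $F$ supported in one set $P_i$. For $|i-j|\le1$ we use $\|\nabla\mathcal GF\|\le\|F\|$ and Poincaré's inequality. For the other $j$, the stream function of $\mathcal GF$ at $x\in P_j$ is $\int F(x'):\nabla_{x'}\operatorname{curl}_{x'}G(x,x')\,dx'$. Here
$$
G(x,x')=\frac1{16\pi}\Big(4x_2x_2'-|x-x'|^2\log\Big(1+\frac{4x_2x_2'}{|x-x'|^2}\Big)\Big)
$$
is Boggio's Green function [4] for $\Delta^2$ with clamped boundary conditions.

The function $G$ is symmetric, homogeneous of degree two, and smooth for $x\ne x'$ in $\bar P$. Its Taylor polynomial of degree two at $x'=0$ is $G_0=x_2^2(x_2')^2/(2\pi|x|^2)$. Hence, for $k=1,2$,
$$
\begin{aligned}
|\nabla_x^k\nabla_{x'}^2(G-G_0)|&\le C|x'|\,|x|^{-1-k}&&\text{if }|x|\ge2|x'|,\\
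|\nabla_x^k\nabla_{x'}^2G|&\le C|x|^{2-k}|x'|^{-2}&&\text{if }|x'|\ge2|x|.
\end{aligned}
$$
The term $G_0$ contributes exactly $\mu_i(F)S_1$ to the velocity. The claim follows from (8). □

### 5.2 Choice of the injection profile

The reflection of a field is $w^*(x)=(-w_1,w_2)(-x_1,x_2)$. It commutes with the solution operators, and $S_1^*=-S_1$, $S_2^*=S_2$. We call $w$ symmetric if $w^*=w$. For symmetric $w,w'$ all $\mu_j(w\odot w')$ vanish. By Lemma 8, $(w,w')\mapsto\mathcal G(w\odot w')$ is therefore bounded on symmetric fields with the norm $\sup_j|\cdot|_j$.

For $\beta\in C_c^\infty(\mathbb R)$ set
$$
w^1=S[\beta e_2],\qquad w^2=\mathcal G(w^1\otimes w^1).
$$
Let $w^1_e,w^2_e$ be the corresponding fields for the even part of $\beta$. They are symmetric and $O(1)$. By the mean value theorem, $w^1-(\int\beta)S_2=O(e^{-j})$ for $j\ge1$. Thus
$$
w^1-w_e^1=O(e^{-j}),\qquad F^2:=w^1\otimes w^1-w_e^1\otimes w_e^1=O(e^{-j}).
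$$
By (7) and Plancherel's theorem, $\int w^1_1w^1_2\,dx_1=0$ for every $x_2>0$, and likewise for $w^1_e$. Since $F^2\in L^1(P)$, we get $\int_PF^2_{12}=0$, so $|q_j(F^2)|\le Ce^{-j}$. Lemma 8 now gives
$$
w^2-w_e^2=O(e^{-j/2}),\qquad F^3:=2w^1\odot w^2-2w_e^1\odot w_e^2=O(e^{-j/2}). \tag{10}
$$
Consequently
$$
\mathcal C(\beta)=\sum_j\mu_j(2w^1\odot w^2)=\sum_j\mu_j(F^3)
$$
is a well defined cubic form on $C_c^\infty(\mathbb R)$.

**Lemma 9** *There is $\beta\in C_c^\infty(\mathbb R)$ with $\beta\ge0$, $\int\beta=1$ and $c_*:=\mathcal C(\beta)>0$.*

**Proof.** We first show that $\mathcal C\ne0$. Take $0\le\chi\in C_c^\infty(\mathbb R)$, $\chi\ne0$, and put $\chi_L=\chi(x_1/L)$ and
$$
\beta_L=-\partial_1^2\big(\chi_L(\sin x_1+\tfrac12\sin2x_1)\big).
$$
Let $\psi_i,W_i$ be as in Lemma 6(ii), with $(s,t)=(x_1,x_2)$. The wall value of $W_1$ is $(\sin x_1+2\sin2x_1)e_2$.

The map $k\mapsto(1+x_2)k^2\hat S_2(k,x_2)$ is continuous from $\mathbb R$ to $L^2(0,\infty)$ and has polynomial growth. Plancherel's theorem and dominated convergence give, as $L\to\infty$,
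$$
\|(1+x_2)(w^1-\chi_LW_1)\|=o(L^{1/2}).
$$
Both fields are uniformly bounded, so $\|w^1\otimes w^1-\chi_L^2W_1\otimes W_1\|=o(L^{1/2})$.

Since $\Delta^2\psi_2=N(\psi_1,\psi_1)$, the function $\Delta^2(\chi_L^2\psi_2)-\mathcal D(\chi_L^2W_1\otimes W_1)$ consists of terms containing a derivative of $\chi_L$. It is bounded by $CL^{-1}e^{-x_2/2}$ and supported in $|x_1|\le CL$. Also $\psi_2=\partial_2\psi_2=0$ on the wall. The energy estimate and Hardy's inequalities yield $\|\nabla(w^2-\operatorname{curl}(\chi_L^2\psi_2))\|=o(L^{1/2})$, and then
$$
\|(w^2-\chi_L^2W_2)/x_2\|=o(L^{1/2}).
$$
The norms of $x_2\chi_LW_1$ and $\chi_L^2W_2/x_2$ are at most $CL^{1/2}$. Therefore
$$
\mathcal C(\beta_L)=\int_P2\chi_L^3(W_1\odot W_2)_{12}+o(L)=-\frac7{128}L\int\chi^3+o(L).
$$

Fix $L$ with $\mathcal C(\beta_L)\ne0$, and take $0\le\beta'\in C_c^\infty(\mathbb R)$ equal to one on $\operatorname{supp}\beta_L$. The polynomial $t\mapsto\mathcal C(\beta_L+t\beta')$ is not zero, and $\beta_L+t\beta'\ge0$ for large $t$. It remains to normalize the integral and, if necessary, to reflect the profile, which changes the sign of $\mathcal C$. □

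### 5.3 A single slot

The next proposition is the main step. At distance $\ell$, a normal jet of flux $\ell^{4/3}$ is made to look like a tangential point datum of the much larger strength $m\ell$.

**Proposition 10** *Let $M\ge1$, let $\ell>0$ be small, and put $\Phi=\ell^{4/3}$. For $1\le|m|\le M$ there are a number $q$ and a weak solution $w\in\mathbf H^1(D(\ell))$ of the unforced Navier-Stokes equations. Both depend continuously on $m$ and satisfy, uniformly in $m$ as $\ell\to0$:*

*(a) On $x_2=0$, $w_1=0$, and $w_2$ is smooth, nonnegative, supported in $|x_1|<\ell/8$ and has integral $\Phi$.*

*(b) $q=\ell(m+o(1))$.*

*(c) $\|\nabla(w-qS_1-\Phi S_2)\|_{L^2(D(\ell)\setminus D(\ell/8))}\le C\ell^{2/3}$.*

*(d) $\|w\|_{L^4(D(r)\setminus D(r/2))}\le C\ell r^{-1/2}$ for $0<r\le\ell$.*

**Proof.** By reflection we may assume $m>0$. Take $\beta$ from Lemma 9. We first construct a solution with wall value $\Phi\beta e_2$ on a very large half-disc, and then rescale it.

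*Step 1: an approximate solution.* The contraction principle in the class of symmetric fields gives a solution of $w_e=\Phi w_e^1+\mathcal G(w_e\otimes w_e)$ with $w_e=\Phi w_e^1+\Phi^2w_e^2+O(\Phi^3)$. Put
$$
\tilde w=w_e+\Phi(w^1-w_e^1)+\Phi^2(w^2-w_e^2),\qquad \tilde F=\tilde w\otimes\tilde w-w_e\otimes w_e-\Phi^2F^2.
$$
Then $\tilde w=\Phi w^1+\mathcal G(\tilde w\otimes\tilde w-\tilde F)$. Expanding and using (10), we find
$$
\tilde F=\Phi^3F^3+O(\Phi^4e^{-j/2}),\qquad\tilde w=O(\Phi),\qquad\tilde w-\Phi S_2=O(\Phi e^{-j}+\Phi^2), \tag{11}
$$
where the last estimate is for $j\ge1$.

Set
$$
\sigma=\frac\Phi{2\pi},\qquad\rho_j=\Phi^3(1+\sigma)^j,\qquad\theta_j=\Phi^3e^{-j/2}+\ell^{2/3}\rho_j.
$$
Define $T(m)\in\mathbb R$ by $c_*\Phi^3(1+\sigma)^{T(m)}=m\ell$, and let $\bar j=\lceil T(M)\rceil$. For small $\ell$,
$$
\Phi^{-1}\le T(m)\le\bar j\le C\ell^{-4/3}|\log\ell|,\qquad\theta_j\le2\rho_j\le C\ell\quad(j\le\bar j). \tag{12}
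$$
We look for $v$ with
$$
v=\mathcal GF(v)\ \text{ in }D(e^{\bar j}),\qquad F(v)=1_{D(e^{\bar j})}\big(\tilde F+2\tilde w\odot v+v\otimes v\big). \tag{13}
$$
Then $\tilde w+v$ solves the Navier-Stokes equations in $D(e^{\bar j})$ with wall value $\Phi\beta e_2$.

*Step 2: a fixed point problem.* The unknowns are numbers $p_j$ and fields $r_j\in\mathbf H^1(P_j)$, $0\le j\le\bar j$, subject to
$$
p_0=0,\qquad|p_j|\le C_1\rho_j,\qquad|r_j|_j\le C_1\theta_j. \tag{14}
$$
The constant $C_1$ is fixed below. Put $v=p_jS_1+r_j$ on $P_j$; no continuity across the semicircles is required. With $F=F(v)$ define
$$
r_j'=\big(\mathcal GF-q_j(F)S_1\big)\big|_{P_j},\qquad p_0'=0,\qquad p_{j+1}'=(1+\sigma)p_j'+\mu_j(F)-\sigma p_j.
$$
At a fixed point of $(p,r)\mapsto(p',r')$ we have $p_j=q_j(F)$, and hence (13). The map is continuous and compact, because $H^1(P_j)\subset L^4(P_j)$ is compact.

In the following, $C'$ may depend on $C_1$, while $C$ does not. By (8), (11) and (12),
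$$
\|F\|_j\le C\Phi^3e^{-j/2}+C'\ell\rho_j\le C\theta_j \tag{15}
$$
for small $\ell$. The ratios $\theta_{j+1}/\theta_j$ lie in $[e^{-1/2},e^{1/2}]$, so Lemma 8 gives $|r_j'|_j\le C\theta_j$.

By (9), the term $2\Phi S_2\odot p_jS_1$ contributes exactly $\sigma p_j$ to $\mu_j(F)$, and $p_j^2S_1\otimes S_1$ contributes nothing. Estimating the other terms by (11), we obtain
$$
\begin{aligned}
|\mu_j(F)-\sigma p_j-\Phi^3\mu_j(F^3)|&\le C'\big(\Phi^4e^{-j/2}+(\Phi e^{-j}+\Phi^2)\rho_j+\ell\theta_j\big)\\
&\le C'\rho_j\big(\ell e^{-j/2}+\ell^{5/3}\big).
\end{aligned}
$$
This also holds for $j=0$, since $p_0=0$. Summing the recursion and using the bound for $\bar j$ gives
$$
\Big|\frac{p_j'}{\rho_j}-\sum_{i<j}(1+\sigma)^{-1-i}\mu_i(F^3)\Big|\le C'\ell^{1/3}|\log\ell|. \tag{16}
$$
By (10) the sum is bounded independently of $\ell$ and $C_1$. Thus the set (14) is invariant if we first choose $C_1$ large and then $\ell$ small. Schauder's theorem gives a fixed point, which we use for all $m$.

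*Step 3: rescaling.* Let $\lambda=e^{T(m)}/\ell$ and $w(x)=\lambda(\tilde w+v)(\lambda x)$. Let $q$ be the value at $T(m)$ of the piecewise linear interpolant of $(p_j)$. Both are continuous in $m$, and (a) holds for small $\ell$.

By (10), (12) and (16), $p_j/\rho_j\to c_*$ uniformly for $T(m)-4\le j\le\bar j$. This gives (b). For the same $j$ we have $\theta_j\le C\ell^{5/3}$, and consecutive values of $p_j$ differ by at most $C\ell^{5/3}$ by (15). With (11) it follows that
$$
|\tilde w+v-qS_1-\Phi S_2|_j\le C\ell^{5/3}\qquad\text{for } j\le\bar j,\ |j-T(m)|\le4.
$$
The kernels $S_i$ are invariant under the rescaling, so this is (c). Finally $|\tilde w+v|_j\le C\ell$ for all $j\le\bar j$, and (d) follows from (8). □

### 5.4 A row of slots

**Proposition 11** *Let $\bar y$ be a state with a tangential control $\bar u\in\mathcal U_c$. Then $K$ and $a_n$ can be chosen in Lemma 2 so that the controls $u_n$ of $y_n$ lie in $\mathcal U_c$, are supported in a fixed compact subset of $\Gamma_1$, and satisfy*
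$$
u_{n,1}=0,\qquad\max_{\Gamma_1}u_n\cdot\vec n\to0,\qquad\|u_n\|_{\mathbf L^1}\to0.
$$

**Proof.** *Step 1: construction.* Let $K$ be the unit ball of $\mathcal W$. Write $z=z(d)$ and $z_0=\bar u+d=(U,V)$, so that $V=d_2$. Choose an interval $I=[c,c+L]\subset\Gamma_1$ containing the supports of all $z_0$. Put
$$
\ell=\frac L{4n},\qquad c_i=c+(2i-1)\ell,\qquad m_i=2U(c_i)+(-1)^iM_0,\qquad 1\le i\le2n,
$$
where $M_0=1+2\sup_{d\in K}\|U\|_\infty$. Then $1\le|m_i|\le2M_0$.

Let $w^{(i)}$ and $q^{(i)}$ be given by Proposition 10 for $m_i$, with the slot translated to $(c_i,0)$. Let $D_i(r)$ and $s^{(i)}$ be the corresponding translates of $D(r)$ and $q^{(i)}S_1+\Phi S_2$. The half-discs $D_i(\ell)$ are disjoint.

Let $\zeta$ be smooth and $2$-periodic, with mean one and $\zeta=0$ on $[\frac12,\frac32]$. Let $\zeta_0\in C_c^\infty(\Gamma_1\setminus I)$ have integral one. Define
$$
V_n=V\,\zeta\Big(\frac{x_1-c}\ell\Big)-\gamma_n\zeta_0,\qquad\omega_n=\sum_i(q^{(i)},\Phi)\,\delta_{c_i}+(V_ne_2-z_0)\,dx_1.
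$$
The number $\gamma_n$ is chosen so that the second component of $\omega_n$ has total mass zero. Since $2n\Phi=O(\ell^{1/3})$ and $\int V=0$, we have $\gamma_n\to0$. The measures $\omega_n$ are bounded and supported in a fixed compact interval $I'\subset\Gamma_1$. By (b) they tend to zero weakly, uniformly in $d$.

Write $S[\omega_n]=\operatorname{curl}\Psi_n$. As the total flux is zero, we can take $\Psi_n=0$ on the wall on both sides of $I'$. Then $\Psi_n\to0$ with all derivatives on compact subsets of $\bar P\setminus I'$.

Similarly write $w^{(i)}-s^{(i)}=\operatorname{curl}\phi_i$. The two fields have the same flux, so we can take $\phi_i=0$ on both wall segments $\ell/8<|x_1-c_i|<\ell$.

Let $\chi$ be a cutoff function in a wall rectangle $Q$, equal to one near $I'$ and zero near the three interior sides of $Q$. Let $\eta_i$ be cutoff functions at scale $\ell$, equal to one on $D_i(\ell/4)$ and zero outside $D_i(\ell/3)$. We set
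$$
a_n=\operatorname{curl}\Big(\chi\Psi_n+\sum_i\eta_i\phi_i\Big)
$$
in $Q$, and $a_n=0$ elsewhere.

In $D_i:=D_i(\ell/4)$ the singular field $s^{(i)}$ has been replaced by $w^{(i)}$. Hence $a_n\in\mathbf H$, and $a_n$ depends continuously on $d$. On $\Gamma_1$,
$$
z+a_n=\Big(V_n+\sum_iw_2^{(i)}\Big)e_2, \tag{17}
$$
where the slot profiles are extended by zero. Property (L2) is clear.

*Step 2: size of the layer.* Write $a_n=\sum_i1_{D_i}w^{(i)}+\hat a_n$. Outside $D_i$,
$$
|s^{(i)}(x)|\le\frac{C\ell x_2}{\ell^2+x_2^2+(x_1-c_i)^2},
$$
and the sum of these bounds over $i$ is at most $C$. The absolutely continuous part of $\omega_n$ has bounded density. Therefore $\operatorname{curl}(\chi\Psi_n)-\sum_i1_{D_i}s^{(i)}$ is uniformly bounded, and it tends to zero pointwise.

By (c) and Poincaré's inequality,
$$
\|\nabla\operatorname{curl}(\eta_i\phi_i)\|_{L^2(D_i(\ell)\setminus D_i(\ell/8))}\le C\ell^{2/3}. \tag{18}
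$$
The $L^4$ norm of $\operatorname{curl}(\eta_i\phi_i)$ on the same set is then at most $C\ell^{7/6}$. Altogether $\hat a_n\to0$ in $\mathbf L^4(\Omega)$.

Let $v\in\mathbf H^1(D_i)$ vanish on the wall. On a dyadic half-annulus of radius $r$ we have $\|v\|_{L^4}\le Cr^{1/2}\|\nabla v\|$. Using (d) and summing the squares over the annuli gives
$$
\big\||w^{(i)}|\,|v|\big\|_{L^2(D_i)}\le C\ell\|\nabla v\|_{L^2(D_i)}. \tag{19}
$$
Thus $[a_n]\to0$, which proves (L1).

*Step 3: the convective term.* We claim that
$$
(z+a_n)\otimes(z+a_n)-z\otimes z-\sum_i1_{D_i}w^{(i)}\otimes w^{(i)}\to0\quad\text{in }L^2(\Omega). \tag{20}
$$
The left hand side equals
$$
2z\odot\hat a_n+\hat a_n\otimes\hat a_n+2\sum_i1_{D_i}w^{(i)}\odot(z+\hat a_n).
$$
The first two terms tend to zero by Step 2.

In $D_i$ we have $\hat a_n=S[\omega_n]-s^{(i)}$. The other point masses and the support of $V_n$ have distance at least $\ell/4$ from $D_i$, and $\nabla S[z_0]$ is bounded. Since $|\nabla S_k|\le C|x|^{-2}$, it follows that $|\nabla\hat a_n|\le C/\ell$ in $D_i$. The wall value of $z+\hat a_n$ there is $V_ne_2=0$. By (19), the squared norm of the last sum is at most $C\ell^2(\|\nabla z\|^2+n)$, which tends to zero. This proves (20).

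*Step 4: the residual.* Let $v\in\mathcal V$, with $v=\operatorname{curl}\xi$ in $Q$ and $\xi=0$ near the wall. Since $\Psi_n$ is biharmonic, $\Delta^2(\chi\Psi_n)\to0$ uniformly. By (2),
$$
(\nabla\operatorname{curl}(\chi\Psi_n),\nabla v)=o(1)\|v\|_{\mathbf V}.
$$
In view of (20), it remains to bound the sum of the functionals
$$
e_i(v)=\big(\nabla\operatorname{curl}(\eta_i\phi_i)-1_{D_i}w^{(i)}\otimes w^{(i)},\nabla v\big).
$$
Let $\vartheta_i$ be a cutoff function at scale $\ell$, equal to one on $D_i(\ell/8)$ and zero outside $D_i(\ell/5)$. In $D_i$ the field $w^{(i)}$ solves the Navier-Stokes equations and $s^{(i)}$ solves the Stokes equations. Hence $e_i(\operatorname{curl}(\vartheta_i\xi))=0$.

The remaining part $v-\operatorname{curl}(\vartheta_i\xi)$ vanishes on $D_i(\ell/8)$. By Poincaré's inequality, its Dirichlet norm on $D_i(\ell)$ is at most $C\|\nabla v\|_{L^2(D_i(\ell))}$. From (18) and (d) we conclude that
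$$
\sum_i|e_i(v)|\le C(\ell^{2/3}+\ell)\sum_i\|\nabla v\|_{L^2(D_i(\ell))}\le C\ell^{1/6}\|v\|_{\mathbf V}.
$$
By density (L3) holds, uniformly in $d$.

Lemma 2 now applies, and $u_n$ is given by (17) with $d=d_n$. Since $d_n\to0$ and $\gamma_n\to0$, we have $\|V_n\|_\infty\to0$. The slot profiles are nonnegative and have total mass $2n\Phi\to0$. This gives the assertions. □

**Proof of Theorem 3.** Let $\bar u\in\mathcal U$ be the control of $\bar y$, and take $\bar u_n\in\mathcal U_c$ with $\bar u_n\to\bar u$ in $\mathcal U$. Lemma 2 with $a_n=E(\bar u_n-\bar u)$ approximates $\bar y$ by states with controls in $\mathcal U_c$.

Consider a state with control $u\in\mathcal U_c$ and $\|h_u\|_\infty<(k+1)\delta_0$, where $k\ge0$ is an integer. Apply Proposition 7 with $\theta=k/(k+1)$. If $k\ge1$, the approximating controls satisfy $\|h_{u_n}\|_\infty<k\delta_0$ for large $n$. If $k=0$, they are tangential. Since $\delta_0$ does not depend on the state, finitely many steps lead to a tangential control. The error in $\mathbf H^1(\Omega_\delta)$ can be made arbitrarily small at each step. This proves (a).

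Next apply Proposition 11 to the state so obtained. The function $b$ has a positive minimum on a compact set containing the supports of all $u_n$. Hence $u_n\in\mathcal U_b$ for large $n$, and (b) follows.

Every step is an application of Lemma 2. By (3), each one preserves the inequality $\mathcal M<1$ for large $n$, which proves the last assertion. □
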